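# Common Messages in the K-User Deterministic Y-Channel: A Reduction for Linear Codes and the Four-User Capacity Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear deterministic Y-channel with $K$ users, each having a private message for every other user and a common message for all of them. We ask whether the common messages create any coding problem that the private messages do not already pose. For linear codes they do not. For every $K$ and all channel gains, a linear code can be replaced by a code for shortened private messages, together with uncoded common bits and elementary blocks that take at most one bit from each user. The same reduction holds for nonlinear codes when the relay knows all the messages. The argument also gives an outer bound for arbitrary adaptive codes. It determines the capacity region for at most four users with arbitrary gains, for any number of users with arbitrary gains when the private traffic graph is a cactus, and for equal gains when that graph has no $K_{3,3}$ minor. With equal gains, the genie-aided bounds are tight for all rates on a given traffic graph if and only if the graph is a cactus.

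## I. Introduction

Users who communicate through a relay can cancel their own signals from what the relay broadcasts, so one signal level can serve several messages. The linear deterministic model of [1] makes it possible to count these savings exactly.

For private messages, the authors of [2] found the capacity region of the multi-pair bidirectional network. The authors of [3] introduced the single-sided genie bound, which led to the capacity regions for three users [4] and four users [5]. The authors of [6] solved a finite-field network with common messages only. The two kinds of traffic were combined in [7], for three users with reciprocal gains. That paper reports that the genie-aided and cut-set bounds are achieved when the two largest gains are equal, and argues that they are insufficient otherwise.

When all gains are equal, the downlink is a uniprior index coding problem. For private messages, cyclic codes are optimal when the traffic cycles are arc-disjoint [8], and for planar instances, which include all those with four users [9]. The authors of [10] solved the case of one message per user, and further special cases appear in [11]. The authors of [12] convert general groupcast index coding to unicast index coding, but they add messages and side information, so the result is no longer a Y-channel.

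Our question comes from the achievability scheme of [7]. Its intermediate-gain strategy has four scenarios, and every one of them takes a single bit from each user. With more users, one might expect common bits to enter increasingly complicated codes jointly with the private bits. Is anything more than one bit from each user ever needed?

In this paper, we show that nothing more is needed for linear codes, whatever the number of users and the gains. The problem reduces exactly to one with the same users and private messages only. We prove the same for all codes when the relay knows the messages. Neither statement requires a solution of the private problem. We then obtain the capacity region over all codes in the three cases listed in the abstract, which include the network with four users, sixteen messages and eight arbitrary gains. Finally, we identify the traffic graphs on which the genie-aided bounds are tight at equal gains.

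Section II gives the model and the theorems. Section III constructs the codes, and Section IV proves the converses. Section V contains two examples, and Section VI concludes.

## II. System Model

Let $V=\{1,\dots,K\}$, $K\ge2$, be the set of users. User $i$ has nonnegative integer uplink and downlink gains $u_i$ and $d_i$, and the users are labeled so that $d_1\ge\dots\ge d_K$.

In each channel use, user $i$ sends a binary vector supported on its first $u_i$ coordinates, and the relay receives the modulo-2 sum of these vectors. The relay sends a binary vector, of which user $k$ receives the first $d_k$ coordinates. All nodes are full duplex, and each input may be any function of the node's messages and past outputs. The network of [7] is the case $K=3$, $u=d$.

User $i$ has a private message $W_{ij}$ of rate $R_{ij}$ for each $j\ne i$, and a common message $W_{ic}$ of rate $R_{ic}$ for all the other users. The messages are independent uniform bit strings. We write $W_i$ for the messages sent by $i$, $W_S$ for those sent by a set $S$, $W_{\to k}$ for those wanted by $k$, $W_c$ for all the common messages, and $W$ for all the messages.

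Let $\bar S=V\setminus S$, $T_k=\{k,\dots,K\}$, $u_S=\max_{i\in S}u_i$ and $R_c=\sum_iR_{ic}$. Let $\mathcal S$ be the nested family of sets $\{j:u_j\le u_i\}$, $i\in V$. For a vector $x$ indexed like $R$, put

$$x_i=x_{ic}+\sum_{j\ne i}x_{ij},\qquad x(S)=\sum_{i\in S}x_i,\qquad x(S,T)=\sum_{i\in S,\ j\in T,\ j\ne i}x_{ij}.$$

We use three regions.

- The *capacity region* $\mathcal C(u,d)$ contains $R$ if messages of $NR+o(N)$ bits can be delivered in $N$ channel uses with vanishing error probability.
- The set $\mathcal L(u,d)$ contains an integer tuple $R$ if messages of these lengths can be delivered without error by $\mathbb F_2$-linear maps, in one uplink use followed by one downlink use. By Lemma 1 below, the closure of $\bigcup_N N^{-1}\mathcal L(Nu,Nd)$ is the region achieved by all linear codes, including adaptive ones.
- The *downlink region* $\mathcal B(d)$ is defined for real $d_1\ge\dots\ge d_K\ge0$. It contains $R$ if messages of $NR+o(N)$ bits can be mapped to one bit string so that each user $k$ decodes, with vanishing error probability, from $W_k$ and the first $Nd_k+o(N)$ bits.

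The pairs $(R,d)$ with $R\in\mathcal B(d)$ form a closed cone. For integer gains with $d_K\ge1$ and $\min_iu_i\ge\sum_kd_k$, all messages can reach the relay uncoded, and $\mathcal C(u,d)=\mathcal B(d)$.

A *split* of $R$ is a vector $r$ such that

$$0\le r\le R,\qquad r_1\le r_2\le\dots\le r_K. \tag{1}$$

It specifies how much of each message goes into the elementary blocks. The *residual rates* are $R'_{ij}=R_{ij}-r_{ij}$ and $R'_{ic}=0$. The traffic removed from $R$ will occupy

$$\begin{aligned}U(S)&=R(S)-R'(S)-r_1\mathbf 1\{S=V\},\\ D_k&=R(V)-R'(V)-r(\bar T_k,\bar T_k)-r_k\end{aligned} \tag{2}$$

uplink and downlink levels, respectively. The *residual gains* are

$$u'_i=\min_{S\in\mathcal S:\ i\in S}\big(u_S-U(S)\big),\qquad d'_k=\min_{l\le k}\,(d_l-D_l). \tag{3}$$

**Theorem 1.** *The following hold for every $K$ and all gains.*

*(a) An integer tuple $R$ lies in $\mathcal L(u,d)$ if and only if it has an integer split with $u',d'\ge0$ and $R'\in\mathcal L(u',d')$.*

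*(b) A tuple $R$ lies in $\mathcal B(d)$ if and only if it has a split with $d'\ge0$ and $R'\in\mathcal B(d')$.*

The *traffic graph* of $R$ is the simple graph on $V$ that joins $i$ and $j$ when $R_{ij}+R_{ji}>0$. It does not restrict the common rates. A graph, not necessarily connected, is a *cactus* if every edge lies on at most one cycle. Stars, trees, rings and disjoint pairs are examples.

A *packing* $y$ of $R'$ assigns nonnegative weights to the directed cycles on $V$, including those of length two, so that the total weight on each arc $ij$ is at most $R'_{ij}$. Let $y[S]$ be the total weight of the cycles contained in $S$.

**Theorem 2.** *A tuple $R$ lies in $\mathcal C(u,d)$ if there are a split $r$ and a packing $y$ of $R'$ such that*

$$R(S)-y[S]-r_1\mathbf 1\{S=V\}\le u_S\qquad(S\in\mathcal S), \tag{4}$$

$$R_c+R(V,T_k)+r(T_k,\bar T_k)-r_k-y[T_k]\le d_k\qquad(k\in V). \tag{5}$$

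*This condition is also necessary in each of the following cases:*

*(i) $K\le4$, with arbitrary gains;*

*(ii) the traffic graph is a cactus, with arbitrary $K$ and arbitrary gains;*

*(iii) all $2K$ gains are equal and the traffic graph has no $K_{3,3}$ minor.*

Case (iii) includes all planar traffic graphs and all traffic among five users.

When all gains equal $n$, the genie-aided bounds of [3], [7] take the form

$$\sum_{s=2}^K\Big(R_{j_sc}+\sum_{t<s}R_{j_sj_t}\Big)\le n\quad\text{for every ordering }j_1,\dots,j_K\text{ of }V. \tag{6}$$

**Theorem 3.** *Let $G$ be a graph on $V$, and let all gains equal $n$. If $G$ is a cactus, every tuple that satisfies (6) and whose traffic graph is contained in $G$ is achievable. If $G$ is not a cactus, this fails for some $n$ and some integer tuple.*

## III. Achievability

### A. Nested Codes

A *nested code with error $\delta$* is a list $Y_1,\dots,Y_K$ of functions of $W$ such that $Y_{k+1}$ is a function of $Y_k$ and

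$$H(W_{\to k}\mid Y_k,W_k)\le\delta\qquad(k\in V).$$

Its *loads* are the numbers $H(Y_1\mid W_{\bar S})$ and $H(Y_k)$. It *fits* $(u,d)$ if

$$H(Y_1\mid W_{\bar S})\le u_S,\qquad H(Y_k)\le d_k$$

for all nonempty $S$ and all $k$. The uplink load is monotone in $S$, so it suffices to check $S\in\mathcal S$. Loads add when codes on disjoint sets of message bits are used together.

**Lemma 1.** *A channel code of length $N$ with error probability $\epsilon$ gives a nested code that fits $(Nu,Nd)$, with $\delta\le1+\epsilon H(W)$. It is linear if the channel code is linear, and $\delta=0$ if $\epsilon=0$. Moreover, $R\in\mathcal L(u,d)$ if and only if some linear nested code with message lengths $R$ and $\delta=0$ fits $(u,d)$.*

*Proof.* Let $Y_k$ be everything received by user $k$. Nesting and the downlink bounds are immediate, and Fano's inequality bounds $\delta$. Given $W_{\bar S}$ and the relay's past outputs, the current inputs of $\bar S$ are known. The relay's current output then takes at most $2^{u_S}$ values. Since $Y_1$ is a function of the relay's outputs, $H(Y_1\mid W_{\bar S})\le Nu_S$. The same argument applies to one uplink use followed by one downlink use.

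Conversely, take a linear nested code with $\delta=0$ that fits $(u,d)$, and write $Y_1=\sum_iA_iW_i$. The spaces $E_S=\sum_{i\in S}\operatorname{im}A_i$, $S\in\mathcal S$, are nested, and $\dim E_S=H(Y_1\mid W_{\bar S})\le u_S$. Choose a basis of $E_V$ in which each $E_S$ is spanned by an initial segment. User $i$ sends the coordinates of $A_iW_i$, which occupy its first $u_i$ levels, and the relay receives $Y_1$.

The relay sends a basis of the linear forms in $Y_K$, then extends it to a basis for $Y_{K-1}$, and so on. User $k$ obtains $Y_k$ and decodes. ∎

### B. Block Strategy

A *block of order $m$* takes one bit $z_j$ from each user $j\in T_m$. The bit may belong to any message of that user. The block is coded as follows.

- For $k<m$, $Y_k$ contains all the bits of the block.
- For $k\ge m$, omit the private bits whose sender and recipient both lie in $\bar T_k$. Then $Y_k$ contains $z_j\oplus z_K$ for every remaining $j\ne K$.

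This code is nested. For a user $k\ge m$, neither its own bit nor any bit it wants is omitted from $Y_k$. It therefore recovers $z_K$ and then its desired bits.

The load $H(Y_k)$ is the number of bits in the block, less the number of private bits with both ends in $\bar T_k$, less $\mathbf 1\{m\le k\}$. The variable $Y_1$ determines the block if $m>1$, and determines it up to a simultaneous flip of all bits if $m=1$. Hence the uplink load on $S$ is $|S\cap T_m|-\mathbf 1\{m=1,\ S=V\}$.

Given an integer split, form $r_m-r_{m-1}$ blocks of order $m$ for each $m$, where $r_0=0$. User $j$ takes part in exactly $r_j$ blocks. It supplies $r_{ji}$ bits of each $W_{ji}$ and $r_{jc}$ bits of $W_{jc}$. Put each remaining common bit, uncoded, in every $Y_k$. The loads add up to $U(S)$ and $D_k$ in (2).

A nested code $Y'$ for residual messages $W'$ fits $(u',d')$ if and only if

$$H(Y'_1\mid W'_{\bar S})\le u_S-U(S)\quad(S\in\mathcal S),\qquad H(Y'_k)\le d_k-D_k\quad(k\in V). \tag{7}$$

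Indeed, fitting implies (7) by (3). In the other direction, $H(Y'_k)$ is nonincreasing in $k$, which gives $H(Y'_k)\le d'_k$. For a nonempty set $A$, choose $i\in A$ with the largest $u_i$. Every member of $\mathcal S$ that contains $i$ contains $A$, so the load on $A$ is at most $u'_i$. In particular, (7) forces $u',d'\ge0$.

*Sufficiency in Theorem 1.* For (a), use the blocks and the uncoded common bits together with the residual code. By (7) the combination fits $(u,d)$, and Lemma 1 applies.

For (b), round $Nr$ to an integer vector with nondecreasing row sums, changing the message lengths by $O(1)$. The blocks and uncoded bits give a string of which user $k$ needs the first $ND_k+O(1)$ bits. Merge it with the string of the residual code. Send first the two prefixes needed by user $K$, then the further bits needed by user $K-1$, and so on. This suffices because $D_k+d'_k\le d_k$. ∎

### C. Cyclic Strategy

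We use the cyclic codes of [4], [8]. Take one private bit on each arc of a directed cycle. For each user $j$ on the cycle, let $s_j$ be the sum of its incoming and outgoing bits, and let $Y_k$ contain the $s_j$ with $j\in T_k$. The only linear relation among the $s_j$ is that their total is zero.

Thus $H(Y_k)$ is the number of arcs with recipient in $T_k$, less one if the cycle lies in $T_k$. The uplink load on $S$ is the number of arcs with sender in $S$, less one if the cycle lies in $S$. Any leftover private bit for user $j$ is placed uncoded in $Y_1,\dots,Y_j$.

*Sufficiency in Theorem 2.* For integer $(R,r,y)$, the two strategies together have loads

$$U(S)+R'(S)-y[S],\qquad D_k+R'(V,T_k)-y[T_k]. \tag{8}$$

By (2), these are the left sides of (4) and (5), so Lemma 1 applies. A rational solution is scaled to an integer solution for $(Nu,Nd)$, which is $N$ uses of the channel, and successive transmissions are pipelined. Rational points are dense in the rational polyhedron of solutions, and $\mathcal C(u,d)$ is closed. ∎

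The second expression in (8) is nonincreasing in $k$. This is because $D_k\ge D_{k+1}$, and the cycles through $k$ have total weight at most $R'(V,\{k\})$. Since $D_1=U(V)$, when all gains equal $n$ the conditions (4) and (5) reduce to

$$R(V)-y[V]-r_1\le n. \tag{9}$$

## IV. Upper Bounds for Common Messages

### A. Extracting a Split from a Code

We measure a code by the uncertainty it leaves to an observer without side information, as in the guessing games of [13]. Whatever part of $W_c$ is hidden from an observer of $Y_j$ must be uncovered by user $j$ with its own messages. This uses up an equal amount of those messages, and that amount becomes $r_j$.

**Lemma 2.** *For every nested code with message lengths $R$ and error $\delta$, there is a split such that, for all $j,k\in V$, all $A\subseteq V$ and all nonempty $S$,*

$$H\big(W_j\mid Y_j,W_c,(W_{ji})_{i\notin A}\big)\le R'(\{j\},A), \tag{10}$$

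$$H(W\mid Y_k,W_c)\ge R'(V)+r(\bar T_k,\bar T_k)+D_k-H(Y_k)-\delta, \tag{11}$$

$$H(W\mid Y_1,W_c,W_{\bar S})\ge R'(S)+U(S)-H(Y_1\mid W_{\bar S})-\delta. \tag{12}$$

*The split also satisfies $R'_{ji}\ge p_{ji}$, where*

$$p_{ji}=H\big(W_{ji}\mid Y_j,W_c,(W_{jl})_{l<i}\big).$$

*It can be chosen integer if the code is linear and $\delta=0$.*

*Proof.* User $j$ either owns or decodes every common message. Hence

$$H(W_c\mid Y_j)+\sum_ip_{ji}=H(W_c,W_j\mid Y_j)\le R_j+\delta.$$

We can therefore choose $0\le r_{jc}\le R_{jc}$ and $0\le r_{ji}\le R_{ji}-p_{ji}$ with row sum

$$r_j=\max\{0,\ H(W_c\mid Y_j)-\delta\}.$$

These sums are nondecreasing in $j$ because the code is nested. For a linear code all the entropies are integers, which gives the last assertion.

By the chain rule, the left side of (10) is at most $\sum_{i\in A}p_{ji}$. This proves (10). Next,

$$H(W\mid Y_k,W_c)=R(V)-H(Y_k)-H(W_c\mid Y_k)\ge R(V)-r_k-H(Y_k)-\delta,$$

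which is (11) by (2). Its case $k=1$ is (12) for $S=V$.

If $S\ne V$, any user outside $S$ shows that $H(W_c\mid Y_1,W_{\bar S})\le\delta$. The left side of (12) is then at least $R(S)-H(Y_1\mid W_{\bar S})-\delta$, and $R(S)=R'(S)+U(S)$. ∎

### B. Necessity in Theorem 1

*Part (a).* Take a linear nested code with $\delta=0$ that fits $(u,d)$, and the integer split of Lemma 2.

By choosing a basis among the coordinates of $W_{ji}$, we find $p_{ji}$ of its bits that determine it given $Y_j$, $W_c$ and $(W_{jl})_{l<i}$. Add further bits of $W_{ji}$ to obtain a substring $W'_{ji}$ of length $R'_{ji}$. Then

$$(W'_j,Y_j,W_c)\ \text{ determines }\ W_j. \tag{13}$$

So $(W',Y_k,W_c)$ determines all messages sent by $T_k$, and hence all messages wanted by $T_k$. Only the $r(\bar T_k,\bar T_k)$ discarded bits of messages within $\bar T_k$ can remain unknown. With (11), this gives

$$I(W';Y_k,W_c)=R'(V)-H(W\mid Y_k,W_c)+H(W\mid W',Y_k,W_c)\le H(Y_k)-D_k. \tag{14}$$

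Let $\Lambda_k$ be the kernel of the map $W\mapsto(Y_k,W_c)$, and let $\pi$ be the projection $W\mapsto W'$. Define

$$Y'_k=W'\bmod\pi(\Lambda_k).$$

Since $\Lambda_k\subseteq\Lambda_{k+1}$, these linear functions are nested. If $w\in\Lambda_k$ and $(\pi w)_k=0$, then $w_k=0$ by (13), and so $w_{\to k}=0$. Thus user $k$ decodes $W'_{\to k}$ from $(Y'_k,W'_k)$.

Given $(Y_k,W_c)$, the vector $W'$ is uniform on a coset of $\pi(\Lambda_k)$. Therefore

$$H(Y'_k)=R'(V)-\dim\pi(\Lambda_k)=I(W';Y_k,W_c)\le d_k-D_k.$$

By (13), $\pi$ is injective on $\Lambda_1$. The vectors of $\pi(\Lambda_1)$ that vanish on the messages of $\bar S$ thus form a space of dimension at least $H(W\mid Y_1,W_c,W_{\bar S})$. By (12),

$$H(Y'_1\mid W'_{\bar S})\le R'(S)-H(W\mid Y_1,W_c,W_{\bar S})\le u_S-U(S).$$

Hence (7) holds, and $R'\in\mathcal L(u',d')$ by Lemma 1. ∎

*Part (b).* We use two standard facts about i.i.d. finite sources [14].

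1. *Slepian–Wolf coding with a random binary matrix.* If $X$ is a bit string, then at any rate above $H(X\mid Q)$ there are linear maps of $X^M$ from which, with $Q^M$, one recovers $X^M$ with vanishing error probability.
2. *Successive covering.* Suppose that $Q_{k+1}$ is a function of $Q_k$ for each $k$, and let $\varepsilon>0$. Then $X^J$ can be mapped to a string whose first $J(I(X;Q_k)+\varepsilon)$ bits specify a $Q_k$-sequence jointly typical with $X^J$. This holds for all $k$ simultaneously, with probability tending to one.

Take a code for $R\in\mathcal B(d)$ at length $N$, with message lengths $L=NR+o(N)$. We may take the prefix lengths to be nonincreasing in $k$. The prefixes then form a nested code with $H(Y_k)\le Nd_k+o(N)$ and $\delta=o(N)$. Lemma 2 gives a split $r^{(N)}$ of $L$, with residual lengths $L'$ and downlink loads $D^{(N)}_k$.

Take $M$ independent copies. Map $W_{ji}^M$ linearly to a string $W'_{ji}$ of length

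$$\min\{ML_{ji},\ \lceil M(L'_{ji}+1)\rceil\},$$

using the identity map when the first term attains the minimum. Since $L'_{ji}\ge p_{ji}$, the first fact, applied successively in $i$, gives maps with

$$H(W_j^M\mid W'_j,Y_j^M,W_c^M)\le M$$

for large $M$. Replacing dependent rows makes the maps surjective without losing information. The $W'_{ji}$ are then independent and uniform.

Put $Q_k=(Y_k^M,W_c^M)$. The argument following (13) now gives

$$H(W^M\mid W',Q_k)\le Mr^{(N)}(\bar T_k,\bar T_k)+KM(1+\delta).$$

The computation in (14), and the decoding condition of the original code, yield

$$I(W';Q_k)\le M\big(Nd_k-D^{(N)}_k+o(N)\big),\qquad H(W'_{\to k}\mid Q_k,W'_k)\le M(1+\delta).$$

Use $J$ independent copies of $W'$ as private messages, and encode them by the second fact. At the head of the string, add for each $k$ a random hash of the messages wanted by $k$, of length $J(M(1+\delta)+\varepsilon)$. User $k$ lists the candidates jointly typical with its own messages and its $Q_k$-sequence. The hash selects the correct one with probability tending to one as $J\to\infty$.

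Divide all lengths by $JMN$. The rates are $L'/N+o(1)$. The prefix lengths are nonnegative, nonincreasing in $k$, and at most $d_k-D_k^{(N)}/N+o(1)$. Along a subsequence, $r^{(N)}/N$ converges to a split of $R$. For this split $d'\ge0$, and closedness gives $R'\in\mathcal B(d')$. ∎

### C. An Outer Bound for Arbitrary Codes

For a split, define

$$\alpha(S)=U(S)+R'(S)-u_S,\qquad \beta(T_k)=D_k+R'(V,T_k)-d_k.$$

By (8), conditions (4) and (5) ask for a packing that meets the *demands*

$$y[S]\ge\alpha(S)\quad(S\in\mathcal S),\qquad y[T_k]\ge\beta(T_k)\quad(k\in V). \tag{15}$$

Let $\tau(S)$ be the minimum, over the orderings of $S$, of the total residual rate from earlier users to later users. Equivalently, $\tau(S)$ is the least $R'$-weight of a set of arcs meeting every directed cycle in $S$.

**Lemma 3.** *For every $K$ and all gains, each $R\in\mathcal C(u,d)$ has a split such that*

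$$\alpha(S)\le\tau(S),\qquad\beta(T_k)\le\tau(T_k) \tag{16}$$

*for all nonempty $S$ and all $k$. If $K=4$, the same split satisfies, for every labeling $V=\{a,b,e,f\}$ with $T_2=\{a,b,f\}$,*

$$\alpha(\{a,b,e\})+\beta(T_2)\le R'_{ab}+R'_{ba}+R'_{ae}+R'_{eb}+R'_{af}+R'_{fb}. \tag{17}$$

*Proof.* Apply Lemmas 1 and 2 to a sequence of codes. Divide all entropies and lengths by $N$, and pass to a subsequence on which the splits converge. We omit terms that tend to zero.

Let $j\in T_k$ and $P\subseteq T_k\setminus\{j\}$. The messages from $j$ to $P$ can be decoded from $(Y_k,W_P)$, so (10) gives

$$H(W_j\mid Y_k,W_c,W_P)\le R'(\{j\},\bar P). \tag{18}$$

Sum (18) along an optimal ordering of $S$, with $k=1$ and with $P$ consisting of $\bar S$ and the earlier users. This gives $H(W\mid Y_1,W_c,W_{\bar S})\le\tau(S)$, and (12) yields $\alpha(S)\le\tau(S)$.

Next sum (18) along an optimal ordering of $T_k$, with $P$ the set of earlier users. Once $W_{T_k}$ is known, only the private messages within $\bar T_k$ remain unknown. Hence

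$$\begin{aligned}H(W\mid Y_k,W_c)&\le\tau(T_k)+R'(T_k,\bar T_k)+R(\bar T_k,\bar T_k)\\&=\tau(T_k)+R'(V,\bar T_k)+r(\bar T_k,\bar T_k).\end{aligned}$$

Comparison with (11) yields $\beta(T_k)\le\tau(T_k)$.

For (17), let $h$ denote entropy conditioned on $(Y_2,W_c)$. Here $\bar T_2=\{e\}$. Expand $h(W)$ in the order $W_{fa},W_f,W_b,W_a,W_e$. The last term vanishes, so (10), (11) and (18) give

$$\begin{aligned}\beta(T_2)+R'_{ae}+R'_{be}+R'_{fe}&\le h(W)\\&\le h(W_{fa})+(R'_{fb}+R'_{fe})+(R'_{ba}+R'_{be})+R'_{ae}.\end{aligned}$$

Expanding in the order $W_a,W_e,W_b$ and using (12) and (18) gives

$$\alpha(\{a,b,e\})\le H(W\mid Y_1,W_c,W_f)\le h(W_a\mid W_{fa})+R'_{eb}.$$

Finally, user $a$ decodes $W_{fa}$, so

$$h(W_{fa})+h(W_a\mid W_{fa})=h(W_a)\le R'_{ab}+R'_{ae}+R'_{af}.$$

Adding the last three displays proves (17). ∎

### D. Necessity in Theorem 2

Fix the split of Lemma 3. We construct a packing that satisfies (15).

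Give each 2-cycle $\{i,j\}$ the weight $\mu_{ij}=\min\{R'_{ij},R'_{ji}\}$, and put $x_{ij}=R'_{ij}-\mu_{ij}$. Every ordering counts exactly one direction of each pair, so

$$\tau(S)=\mu[S]+\tau_x(S),$$

where $\tau_x$ is defined like $\tau$ with the weights $x$. At most one of $x_{ij}$ and $x_{ji}$ is positive.

*Case (ii).* The directed cycles formed by the positive arcs of $x$ are arc-disjoint. Give each the weight of its lightest arc. Then $y[S]=\tau(S)$ for every $S$, and (16) gives (15). This also covers $K\le3$.

*Case (iii).* We use the theorem of Barahona, Fonlupt and Mahjoub [15], which extends the planar Lucchesi–Younger theorem. It states that, in a digraph with nonnegative arc weights whose underlying graph has no $K_{3,3}$ minor, the largest total weight of a cycle packing equals the least weight of an arc set meeting all directed cycles. The planar version was applied to index coding in [9].

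Applied to $x$, the theorem gives $y[V]=\tau(V)\ge\alpha(V)$. This is (9).

*Case (i), with $K=4$.* Complete the positive arcs of $x$ to a tournament. A directed 4-cycle produces two cyclic triangles, one through each diagonal. So if there is at most one cyclic triangle, there is at most one directed cycle, and the argument of case (ii) applies.

Otherwise, two cyclic triangles share an arc. Name them $a\to b\to e\to a$ and $a\to b\to f\to a$, with the sixth arc directed $e\to f$. The only other cycle is $a\to b\to e\to f\to a$. By (16), the 2-cycles already meet all demands except possibly those on $\{a,b,e\}$, $\{a,b,f\}$ and $V$.

Let $\eta_e,\eta_f\ge0$ be the additional weights needed to meet the demands on the two triples. By (16), each is at most the lightest $x$-weight on its triangle.

Suppose that both are positive. Since $\mathcal S$ contains at most one triple, one of the two triples belongs to $\mathcal S$ and the other is $T_2$. The right side of (17) is symmetric in $e$ and $f$, and by the orientation of the tournament it equals

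$$x_{ab}+\mu[\{a,b,e\}]+\mu[\{a,b,f\}].$$

Hence $\eta_e+\eta_f\le x_{ab}$. This also holds if one of the two is zero. The triangles share only the arc $ab$, so we may give them the weights $\eta_e$ and $\eta_f$ simultaneously.

Call an arc *full* when its weight in $x$ is exhausted. Increase the weight of each triangle in turn until it has a full arc, and then do the same for the 4-cycle. Choose a set $F$ of full arcs as follows.

- If $ab$ is full, take $F=\{ab\}$.
- Otherwise, if $be$ or $fa$ was filled by a triangle, the 4-cycle has weight zero. Take that arc and a full arc of the other triangle.
- Otherwise the triangles filled $ea$ and $bf$, and the 4-cycle filled $be$, $ef$ or $fa$. Take $\{be,bf\}$, $\{ea,ef,bf\}$ or $\{ea,fa\}$, respectively.

In each case $F$ meets every cycle of the tournament, and meets every cycle of positive weight exactly once. The three cycles therefore have total weight $\sum_{ij\in F}x_{ij}\ge\tau_x(V)$. So $y[V]\ge\tau(V)$, and the demands on $V$ are met as well. ∎

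### E. Proof of Theorem 3

In this proof, $\tau$ is computed from the full private rates of $R$. The largest left side of (6) over the orderings that start with $v$ is

$$R(V)-R_v-\tau(V\setminus\{v\}). \tag{19}$$

Suppose that $G$ is a cactus. As in case (ii), there is a packing of the private rates with $y[S]=\tau(S)$ for every $S$. The rate of user $v$ that it leaves unused, including the common rate, is

$$\ell_v=R_v-y[V]+y[V\setminus\{v\}].$$

Let $v$ minimize $\ell_v$. From the unused rates, choose a split whose row sums all equal $\ell_v$. Then $y$ is a packing of $R'$, and the left side of (9) equals (19). Thus (6) implies that $R$ is achievable.

Suppose that $G$ is not a cactus. Then it contains two vertices $a,b$ joined by three internally disjoint paths $P_0,P_1,P_2$. Since $G$ is simple, we may assume that $P_1$ and $P_2$ have interior vertices $e$ and $f$, respectively.

Put private rate 1 along $P_0$ from $a$ to $b$, and along $P_1$ and $P_2$ from $b$ to $a$. Put $R_{ic}=1$ for all $i\notin\{e,f\}$, and set every other rate to zero.

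If $v$ lies on the paths and is neither $e$ nor $f$, then $R_v\ge2$. For every other $v$, we have $R_v=1$, and a directed cycle survives the deletion of $v$. By (19), the bounds (6) hold with $n=R(V)-2$.

Now take any split and any packing. Both directed cycles use $P_0$, so $y[V]\le1$. One cycle uses the only message of $e$ and the other uses the only message of $f$, so

$$y[V]\le(1-r_e)+(1-r_f)\le2-2r_1.$$

Adding the two inequalities gives $y[V]+r_1\le3/2$. The traffic graph is planar, so Theorem 2(iii) and (9) require $n\ge R(V)-3/2$. Hence $R$ is not achievable with $n=R(V)-2$. ∎

## V. Discussion

The term $r(T_k,\bar T_k)$ in (5) shows the cost of coding common and private bits together. If a weak user contributes a bit addressed to a strong user, the other weak users must also hear an equation involving that bit. Theorem 3 exhibits a second cost, which occurs even at equal gains: blocks and cycles compete for the same private bits.

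*Example 1.* The second example of [7] has $u=d=(6,5,4)$, $R_{12}=R_{31}=1$, $R_{21}=2$ and $R_{1c}=4$. Here $r(T_2,\bar T_2)=r_2+r_3$, so (5) with $k=2$ reads $5+r_3\le5$. By (1), the split is zero. With $k=1$, (5) then requires $8-y[V]\le6$, whereas $y[V]\le1$. No code achieves this tuple, as the authors of [7] expected.

*Example 2.* Take four users, all gains equal to $n$, and

$$R_{12}=R_{23}=R_{24}=R_{31}=R_{41}=R_{1c}=R_{2c}=\rho,$$

with all other rates zero. The genie-aided bounds allow $\rho=n/5$, but the argument of Section IV-E gives $\rho\le2n/11$.

To attain $\rho=2$ at $n=11$, use each of the cycles $1\to2\to3\to1$ and $1\to2\to4\to1$ once, which takes four levels. One block of order 1, with bits from $W_{1c},W_{2c},W_{31},W_{41}$, takes three levels. The four remaining bits are sent uncoded. Thus the largest achievable rate is exactly $\rho=2n/11$.

This loss is caused by the common messages. Without them, the zero split and the packing theorem of [15] achieve (6) on every graph with no $K_{3,3}$ minor.

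## VI. Conclusions

For linear codes on the deterministic Y-channel, common messages can be handled optimally by uncoded bits and by blocks with at most one bit per user. What remains is a problem with private messages only. The same holds for arbitrary codes when the relay knows the messages. The underlying converse applies to all adaptive codes. It gives the capacity region for up to four users, for cactus traffic, and for equal gains with $K_{3,3}$-minor-free traffic.

We have not proved the reduction for nonlinear codes on a general network whose uplink is a bottleneck. The covering step in Section IV-B requires the relay to know the residual messages, and we do not know how to carry it out from their sums alone.
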